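\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\cell}{cell}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcounter{alg}
\newenvironment{Frame}[1]{\refstepcounter{alg}%
\begin{mdframed}[frametitle={Algorithm \thealg: #1},frametitlerule=true,
skipabove=\baselineskip,skipbelow=\baselineskip]}{\end{mdframed}}

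\title{Distributed Clustering in Every Norm\\ without Broadcasting the Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$-median clustering with $z$ outliers when the data is split among $s$ servers and every server must learn the cluster of each of its points. Known protocols send $\tO(sk+z)$ \emph{points}, which matches the known lower bound of $\Omega(sk+z)$ \emph{bits} only if points have short descriptions. For grid points in a $d$-dimensional normed space the two bounds differ by a factor of $d$. Distance sketches cannot close this gap, since in $\ell_\infty$ estimating a single distance takes $\Omega(d)$ bits.

We show that a server never needs to receive the centers, whatever the norm. For every norm on $\R^d$ and every fixed $\gamma>0$, a constant-factor approximate clustering can be computed with $\tO(skd^{2/3+\gamma}+(k+z)d)$ bits and unrestricted local computation. For unconditional norms, such as $\ell_\infty$, the first term is $skd^{\gamma}$. On $(1+\alpha,\epsilon)$-approximation stable instances without outliers, the same communication gives a clustering that is $O((1+1/\alpha)\epsilon)$-close to the optimal one.

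We also show that a power of $d$ is unavoidable, and that the saving depends on the linear structure. Some norm requires $\widetilde\Omega(sk\sqrt d)$ bits, and some metric space with $B$-bit points requires $\Omega(skB)$ bits, once $d$ and $B$ are at least polylogarithmic in $sk$. These bounds hold for any number of rounds, even on stable instances with large clusters. This settles a question of Awasthi, Bakshi, Balcan, White and Woodruff.
\end{abstract}

\section{Introduction}\label{sec:intro}

In distributed clustering, $n$ points are partitioned arbitrarily among $s$ servers, which communicate with a coordinator. Often the goal is to recover a target partition, and then it is not enough for the coordinator to know good centers. Each server must learn which cluster each of its points belongs to, with cluster names that agree across servers. The usual way to achieve this is to send all $k$ centers to every server.

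Guha, Li and Zhang \cite{GLZ} gave a constant-factor approximation for $k$-median with $z$ outliers that sends $\tO(sk+z)$ points. Awasthi, Bakshi, Balcan, White and Woodruff \cite{ABBWW} used the same amount of communication to get close to the target clustering under approximation stability \cite{BBG}, and they proved that $\Omega(sk+z)$ bits are necessary even on stable instances. They also observed that when the clusters are large, the coordinator can learn a good labeling function from a small sample. What remains expensive is delivering this function to the servers. They asked whether all points can then be clustered with $o(sk)$ communication \cite[Appendix A]{ABBWW}.

The upper bounds above count points and the lower bound counts bits. For data in $\R^d$, the cost of delivering a clustering is therefore only known to lie between $sk$ and $skd$. In Euclidean space, random projections remove the factor of $d$. But the norms with constant-size, constant-distortion distance sketches are essentially those that embed into $\ell_p$ for $p<1$ \cite{AKR}, and in $\ell_\infty$ two parties need $\Omega(d)$ bits to estimate one distance up to a constant \cite{BJKS}. This suggests that $skd$ is the true cost for a general norm. We show that it is not. In every norm, \emph{identifying} a nearby center takes far fewer than $d$ bits per center, even where \emph{verifying} that it is nearby does not.

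\subsection{Our contributions}

Points have bounded integer coordinates, and $\tO$ hides polylogarithmic factors (see Section \ref{sec:prelim}). Let $t\le\log(2d)$ be a positive integer.
\begin{enumerate}
\item In Section \ref{sec:sketch}, we compress any $k$ centers in any $d$-dimensional normed space to $\tO(kd^{2/3+1/t})$ bits. The sketch is built for a radius $r$. Given a point within distance $r$ of some center, it names a center within distance $O(tr)$ with high probability. For unconditional norms, which include all $\ell_p$, symmetric and mixed norms, the size is $\tO(kd^{1/t})$. This is our main technical result.

\item In Section \ref{sec:distr}, we use the sketch to compute an $O(t)$-approximate $k$-median clustering with exactly $z$ outliers, with every point labeled, using
\[
\tO\big(skd^{2/3+1/t}+(k+z)d\big)\ \text{bits}.
\]
For unconditional norms the first term is $skd^{1/t}$. No stability is assumed.

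\item In Section \ref{sec:stable}, we show that on $(1+\alpha,\epsilon)$-approximation stable instances without outliers, the same communication gives a clustering that is $O(t^2(1+1/\alpha)\epsilon)$-close to optimal. The clusters may have any sizes.

\item In Section \ref{sec:lower}, we prove lower bounds of $\widetilde\Omega(sk\sqrt d)$ bits for an explicit norm and $\Omega(skB)$ bits for a metric space with $B$-bit points, when $d$ and $B$ are at least polylogarithmic in $sk$. They hold under exactly the hypotheses of the question in \cite{ABBWW}. In general metrics the answer to that question is thus negative, whether one counts bits or points.
\end{enumerate}

For constant approximation and any fixed $\gamma>0$, the number of bits per server and cluster is therefore as follows, apart from the additive term $(k+z)d$.
\begin{center}
\begin{tabular}{lll}
\hline
Class of spaces & Upper bound, every space & Lower bound, worst space\\
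\hline
metrics with $B$-bit points & $\tO(B)$ \cite{GLZ} & $\Omega(B)$\\
norms on $\R^d$ & $\tO(d^{2/3+\gamma})$ & $\widetilde\Omega(d^{1/2})$\\
unconditional norms on $\R^d$ & $\tO(d^{\gamma})$ & $\Omega(1)$ \cite{CSWZ,ABBWW}\\
\hline
\end{tabular}
\end{center}
We do not determine the exact exponent for general norms, which lies between $1/2$ and $2/3$. Our results concern communication only, and our protocols do not run in polynomial time.

\subsection{Related Work}

Chen et al.\ \cite{CSWZ} proved an $\Omega(sk)$ lower bound for distributed clustering. In Euclidean space, Cohen-Addad et al.\ \cite{CWWZ} deliver a coreset of constant accuracy to the coordinator with $\tO(sk+kd)$ bits. Charikar and Waingarten \cite{CW} sketch the clustering cost in $\ell_p$ for $p\le2$. We know of no earlier bound below $\tO(skd)$ for labeling the points in a general norm.

The work closest to our sketch concerns nearest neighbors in small space. Indyk and Wagner \cite{IW} treat Euclidean space. Herold et al.\ \cite{HNSVW} sample coordinates to get a $(1+\epsilon)$-approximation with space near-linear in $k$ for $\ell_1$ and $\ell_2$. For other $\ell_p$ their space is quadratic in $k$ and exponential in $p$. They point out that comparing distances can be easier than estimating them, and our test for unconditional norms extends their two-point comparison. Indyk's trees for $\ell_\infty$ \cite{Indyk} branch on single coordinates, and have superlinear size and approximation $O(\log\log d)$. Data structures for general norms \cite{ANNRW} aim at fast queries and use more space than the data. Andoni, B{\l}asiok and Filtser \cite{ABF} study the related problem of estimating the inner product of a vector and a dual vector.

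We borrow several ideas. The sketch uses a halving argument like that of \cite{AD}, a median defined through slabs as in \cite{LM}, and an elimination order as in recursive teaching \cite{ZLHZ}. The auxiliary step that collects candidate centers combines oversampling \cite{BMVKV}, precision sampling \cite{AKO} and ball growing as in \cite{MN}, and we choose among radii by Lepski's rule \cite{Lepski}. The lower bounds use symmetrization \cite{PVZ}, tensor products of spectral bounds \cite{Shaltiel}, conditional information \cite{BJKS}, and a Fisher information bound in the spirit of \cite{HLPS}.

\section{Preliminaries}\label{sec:prelim}

A norm $\|\cdot\|$ on $\R^d$ is known to all parties. The input is a multiset $V$ of $n\ge s,k,z$ points of the grid $U=\{-\Delta,\dots,\Delta\}^d$, where $\Delta\ge2$ and
\[
\|v\|_\infty\le\|v\|\le\Delta\|v\|_\infty\qquad\text{for all }v.
\]
Every norm satisfies these inequalities in a suitable basis once $\Delta\ge d$. Nonzero distances in $U$ lie in $[1,2\Delta^2]$. A norm is \emph{unconditional} if changing the signs of coordinates does not change it. We write $\dist(x,C)=\min_{c\in C}\|x-c\|$. The notation $\tO$ hides factors polynomial in $\log(nd\Delta)$, and high probability means $1-1/\poly(nd\Delta)$.

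A $k$-median solution with $z$ outliers picks $k$ centers in the ambient space, discards $z$ points, and assigns each other point to a center. Its cost is the sum of the distances from these points to their assigned centers. We write $\OPT$ for the least cost. For $z=0$, two clusterings are \emph{$\delta$-close} if they disagree on fewer than $\delta n$ points under the best matching of their clusters.

\begin{definition}[approximation stability \cite{BBG}]
An instance without outliers is \emph{$(1+\alpha,\epsilon)$-approximation stable} if every solution of cost at most $(1+\alpha)\OPT$ is $\epsilon$-close to the optimal clustering.
\end{definition}

We use the coordinator model with shared randomness. Each server sees only the messages on its own channel to the coordinator, and the cost of a protocol is the total number of bits sent. A protocol \emph{computes a clustering} if each server ends by marking each of its points with a label in $[k]$ or as an outlier.

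We need two facts from convex geometry. Both can be found in \cite{Pisier}. Given an inner product on $\R^d$, we write $|\cdot|$ for its norm, $B_2$ for its unit ball, $g$ for its standard Gaussian vector, and $\|y\|_*=\max_{\|v\|\le1}\ip yv$.

\begin{fact}[Figiel and Tomczak-Jaegermann; Pisier]\label{fact:position}
Every norm on $\R^d$ has an inner product for which $\E\|g\|\cdot\E\|g\|_*=O(d\log(2d))$.
\end{fact}

\begin{fact}[Sudakov]\label{fact:sudakov}
For $m\ge1$, every compact $K\subset\R^d$ has a subset $\mathcal N$ of size at most $2^m$ with $K\subseteq\mathcal N+aB_2$, where $a=C_0m^{-1/2}\,\E\max_{v\in K}\ip gv$ and $C_0$ is an absolute constant.
\end{fact}

\section{Centralized Compression of the Centers}\label{sec:sketch}

In this section, an encoder knows $k$ centers and writes one message for a decoder, with whom it shares randomness. Here $\tO$ hides factors polynomial in $\log(kd\Delta/\delta)$.

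\begin{theorem}[Labeling sketch]\label{thm:sketch}
Let $C\subseteq U$ have $k$ points, let $r>0$, and let $t\le\log(2d)$ be a positive integer. For every norm, Algorithm \ref{alg:sketch} produces a sketch of $\tO(kd^{2/3+1/t})$ bits with the following property. For each fixed $x\in U$ with $\dist(x,C)\le r$, with probability at least $1-\delta$, the decoder outputs the index of a center $c$ with $\|x-c\|\le365\,tr$. If the norm is unconditional, the size is $\tO(kd^{1/t})$.
\end{theorem}

We may assume $1/(400t)\le r\le2\Delta^2$. At the lower end the answer is already exact, and at the upper end any answer is correct.

The proof has two parts. First, we find cheap tests, each of which sees the distance from a center in only one chosen direction. Using one test for each pair of centers would take $k^2$ tests. In the second part, we show that about $d^{1/t}$ tests per center suffice. A center that is hard to tell apart from many others turns out to be a kind of median of them, and the decoder can rebuild it from a few stored points. The remaining centers can be ordered so that each is easy to tell apart from the far centers after it.

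\begin{definition}[witnesses and tests]
A \emph{witness family} at scale $R$ is a publicly known set $\Psi$ of even, subadditive functions $\psi:\R^d\to\R_{\ge0}$ with $\psi(v)\le\|v\|$ for all $v$, such that whenever $u,u'\in U$ and $\|u-u'\|\ge R$, some $\psi\in\Psi$ has $\psi(u-u')\ge R$.

A \emph{test} for $(\psi,c,r)$ with error $\eta$ is a randomized message that lets the decoder, who knows $r$ but neither $\psi$ nor $c$, accept or reject any $x\in U$. The decision is determined by $x$, the message and the shared randomness. For each fixed $x$, with probability at least $1-\eta$, the decoder accepts if $\psi(x-c)\le r$ and rejects if $\psi(x-c)>6r$.
\end{definition}

In the next two lemmas, $c\in U$, the radii $r\le R$ lie between $1/\poly(d\Delta)$ and $\poly(d\Delta)$, and $\tO$ also hides powers of $\log(1/\eta)$.

The natural witness for a vector is a norming functional $y$. However, $y$ may take $d$ bits to describe, and a random projection estimates $\ip y{x-c}$ with too much variance. We reduce the variance by subtracting a net point from each of the two vectors. The decoder finds a net point $e$ near $x-c$ from a random projection. It cannot compute the leftover term $\ip ye$, but it does not have to: $e$ lies in the unit ball, so this term is at most $1$.

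\begin{lemma}\label{lem:general}
Every norm has a witness family, valid at all scales, with tests of $\tO(d^{2/3})$ bits.
\end{lemma}

\begin{proof}
Use the inner product of Fact \ref{fact:position}. Let $K$ and $K^\circ$ be the unit balls of $\|\cdot\|$ and $\|\cdot\|_*$, and let $m=\lceil d^{2/3}\rceil$. Fact \ref{fact:sudakov} gives nets $\mathcal N\subseteq K$ and $\mathcal N_*\subseteq K^\circ$ of size at most $2^m$, with Euclidean radii
\[
a=\frac{C_0\,\E\|g\|_*}{\sqrt m},\qquad a_*=\frac{C_0\,\E\|g\|}{\sqrt m},\qquad\text{so that}\qquad aa_*=O(d^{1/3}\log(2d)).
\]
Let $\|\cdot\|'$ be the norm with unit ball $K+aB_2$. For $y\in K^\circ$ put
\[
\psi_y(v)=\max\{\|v\|',\,|\ip yv|\}.
\]
Each $\psi_y$ is a norm bounded by $\|\cdot\|$, and $\max_y\psi_y(v)=\|v\|$. So these functions form a witness family.

Rescale the points so that $r=1$. Let $A$ and $A'$ be independent shared $M\times d$ matrices with independent $N(0,1/M)$ entries in an orthonormal basis, where $M$ is a large multiple of $(m+(aa_*)^2)\log(2/\eta)$. Thus $M=\tO(d^{2/3})$. Write $y=y_0+y_1$ with $y_0\in\mathcal N_*$ and $|y_1|\le a_*$. The message consists of the index of $y_0$ and rounded values of
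\[
Ac,\qquad A'c,\qquad \ip{y_0}c,\qquad A'y_1 .
\]
Let $v=x-c$. The decoder looks for the first $e\in\mathcal N$ with $|A(v-e)|\le3a$, and rejects if there is none. Otherwise it computes
\[
Z=\ip{y_0}{v-e}+\ip{A'y_1}{A'(v-e)}
\]
and accepts if $|Z|\le4$. Suppose for now that rounding changes $|A(v-e)|$ by at most $a/4$, and $Z$ by at most $1/2$.

By a union bound over $\mathcal N$, with probability $1-\eta/3$ we have $\frac34|v-e|\le|A(v-e)|\le\frac54|v-e|$ for every $e\in\mathcal N$. Then the chosen $e$, if any, has $|v-e|\le5a$. It is independent of $A'$. Hence, with probability $1-\eta/3$,
\[
\big|\ip{A'y_1}{A'(v-e)}-\ip{y_1}{v-e}\big|=O\big(aa_*\sqrt{\log(2/\eta)/M}\big)\le\tfrac12 .
\]
Since $|\ip ye|\le1$, the computed value of $Z$ is within $2$ of $\ip yv$.

If $\psi_y(v)\le1$, then $v$ is within Euclidean distance $2a$ of $\mathcal N$. So some $e$ is found, $|Z|\le3$, and the decoder accepts. Conversely, if the decoder accepts, then $v\in K+5aB_2$ and $|\ip yv|\le6$, so $\psi_y(v)\le6$.

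It remains to justify the rounding. We have $\|c\|\,\E\|g\|_*\ge\E|\ip gc|\ge|c|/2$, so $|c|\le a\poly(d\Delta)$. With probability $1-\eta/3$, the matrices stretch $c$, $y_1$ and the chosen $v-e$ by at most a factor of $2$. As $aa_*\le\poly(d)$, it then suffices to keep $O(\log(d\Delta/\eta))$ bits per entry.
\end{proof}

\begin{lemma}\label{lem:uncond}
Every unconditional norm has a witness family at scale $R$ whose tests at radius $r$ have $\tO((R/r)^2)$ bits.
\end{lemma}

\begin{proof}
Let $u\in U-U$ have $\|u\|\ge R$, and put $a_j=R|u_j|/\|u\|$. The vector $a$ has norm $R$. The dual norm is also unconditional, so there is a nonnegative $y$ of dual norm $1$ with $\sum_jy_ja_j=R$. Include in the family the function
\[
\psi(v)=\sum_jy_j\min\{|v_j|,a_j\}.
\]
It is even and subadditive, $\psi(v)\le\sum_jy_j|v_j|\le\|v\|$, and $\psi(u)=R$.

The encoder draws $O((R/r)^2\log(2/\eta))$ independent coordinates, choosing $j$ with probability $y_ja_j/R$. For each it sends $j$, $c_j$, and the number $a_j'$ obtained by rounding $a_j$ up to a power of two. The decoder averages $R\min\{|x_j-c_j|/a_j',1\}$ over the sample and accepts if the average is at most $2r$. Each term lies in $[0,R]$ and has mean between $\psi(x-c)/2$ and $\psi(x-c)$. By Hoeffding's inequality, the average is within $r$ of its mean with probability $1-\eta$.
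\end{proof}

We now turn to the number of tests. Set
\[
\tau=2t,\qquad r_1=7r,\qquad r_2=\tau r_1,\qquad R=13r_2=182\,tr,
\]
and fix a witness family $\Psi$ at scale $R$. For $S\subseteq C$, $c\in S$ and a finite $F\subseteq\Psi$, let
\[
\cell_S(c,F,\rho)=\{c'\in S:\ \psi(c'-c)\le\rho\text{ for all }\psi\in F\}.
\]
We say that $F$ \emph{isolates} $c$ in $S$ if every $c'\in\cell_S(c,F,r_1)$ has $\|c'-c\|<R$. A given center may need many witnesses, as the origin does among the vectors $Re_j$ in $\ell_\infty$. But if \emph{all} centers need many, then cells grow quickly.

\begin{lemma}\label{lem:isolate}
Suppose no set of at most $f$ witnesses isolates any point of $S$. Then for all $c\in S$, all integers $\ell\ge0$ and $0\le j\le\tau$, and all $F$ with $|F|\le f-\ell$,
\[
|\cell_S(c,F,jr_1)|\ge\binom\ell j .
\]
\end{lemma}

\begin{proof}
We use induction on $\ell$. The cell contains $c$, which settles the cases $\ell=0$ and $j=0$. Otherwise, since $F$ does not isolate $c$, there is $c'\in\cell_S(c,F,r_1)$ with $\|c'-c\|\ge R$. Choose $\psi$ with $\psi(c'-c)\ge R$, and let $F'=F\cup\{\psi\}$. By subadditivity, both
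\[
\cell_S(c,F',jr_1)\qquad\text{and}\qquad\cell_S(c',F',(j-1)r_1)
\]
lie in $\cell_S(c,F,jr_1)$. They are disjoint, since a common point would give $\psi(c'-c)\le(2j-1)r_1<R$. By induction their sizes add up to at least $\binom{\ell-1}j+\binom{\ell-1}{j-1}=\binom\ell j$.
\end{proof}

Call $c\in U$ a \emph{median} of a nonempty set $P$ if, for every $\psi\in\Psi$, more than half of the points $p\in P$ have $\psi(p-c)\le6r_2$. If $c$ and $\hat c$ are both medians of $P$, then for each $\psi$ the two majorities meet. Thus $\psi(c-\hat c)\le12r_2<R$ for every $\psi$, and so
\begin{equation}\label{eq:median}
\|c-\hat c\|<R .
\end{equation}

Let $\eta$ be a sufficiently large constant power of $\delta/(kd\Delta)$, and pad all tests of error $\eta$ at radii $r$ and $r_2$ to a common length $T$. Every test uses fresh randomness. Put
\[
h=\lfloor\log_2k\rfloor+1,\qquad D=\big\lceil d\,(Th+1+\ln(k/\eta))\big\rceil,\qquad L=\lfloor\tau D^{1/\tau}\rfloor+1 .
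\]
Note that $\binom L\tau\ge(L/\tau)^\tau>D$.

\begin{Frame}{The Labeling Sketch}\label{alg:sketch}
\texttt{Encoder}, given the centers $C$:
\begin{enumerate}
\item If $k\le D$, let $\Lambda=\emptyset$. Otherwise put each center in $\Lambda$ independently with probability $1/d$. Store the points of $\Lambda$ in full.
\item For each $c\in C$, start with $P_c=\Lambda$ and $F_c=\emptyset$. While $P_c\ne\emptyset$ and $c$ is not a median of $P_c$, and for at most $h$ iterations:
\begin{enumerate}
\item Choose $\psi$ such that at least half of the $p\in P_c$ have $\psi(p-c)>6r_2$, and add it to $F_c$.
\item Store a test for $(\psi,c,r_2)$, and delete from $P_c$ the points that it rejects.
\end{enumerate}
\item Let $S=\{c:P_c=\emptyset\}$. While $S\neq\emptyset$, find $c\in S$ and a set $F$ of at most $h+L$ witnesses that isolates $c$ in $S$. Append to a list the index of $c$ and tests for $(\psi,c,r)$, $\psi\in F$. Remove $c$ from $S$.
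\end{enumerate}
\texttt{Decoder}, given the sketch and a point $x$:
\begin{enumerate}
\item Recompute every $P_c$. For each nonempty $P_c$, find a median $\hat c$ of it. If $\|x-\hat c\|\le R+r$ for one of these, output the index of $c$.
\item Otherwise output the first index in the list whose tests all accept $x$, or any index if there is none.
\end{enumerate}
\end{Frame}

\begin{proof}[Proof of Theorem \ref{thm:sketch}]
By the choice of $\eta$, the following events hold together with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] Every stored test is correct on $x$ and on all centers. This is a union bound, since each witness is chosen before the randomness of its test is used.
\item[(ii)] $|\Lambda|=O(k/d)$. If $k>D$, this is a Chernoff bound.
\item[(iii)] For every $c$ with $P_c=\emptyset$, at most $D$ centers pass all the tests stored for $c$ in step 2.
\end{itemize}
Event (iii) is trivial if $k\le D$. Otherwise fix $c$ and the shared randomness, which is independent of $\Lambda$. There are at most $2^{Th+1}$ sequences of at most $h$ messages, and each determines the set of centers that pass. A set of more than $D$ centers misses $\Lambda$ with probability at most $e^{-D/d}$. A union bound over the sequences and over $c$ bounds the failure probability by $\eta$.

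\emph{The encoder succeeds.} By (i), each iteration of step 2 at least halves $P_c$. So at the end either $P_c$ is empty or $c$ is a median of it. Now consider any moment of step 3 and any $c_0\in S$. Every point of $\cell_S(c_0,F_{c_0},r_2)$ passes the tests stored for $c_0$ in step 2. By (iii), this cell has at most $D<\binom L\tau$ points. Lemma \ref{lem:isolate}, with $f=h+L$, $\ell=L$ and $j=\tau$, shows that some point of $S$ is isolated by at most $h+L$ witnesses.

\emph{The decoder is correct.} Let $c^*\in C$ satisfy $\|x-c^*\|\le r$. If the decoder outputs $c$ in its first step, then $\|x-c\|\le2R+r\le365\,tr$ by \eqref{eq:median}. It does stop there if $P_{c^*}\ne\emptyset$, again by \eqref{eq:median}. So if it reaches its second step, then $c^*$ is in the list, and the tests of $c^*$ accept $x$. Let $c$ be the first center in the list whose tests accept $x$, and let $F$ be its set of witnesses. Then $c^*$ was still in $S$ when $c$ was chosen, and
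\[
\psi(c^*-c)\le\|c^*-x\|+\psi(x-c)\le r+6r=r_1\qquad\text{for all }\psi\in F.
\]
Since $F$ isolates $c$, we get $\|c^*-c\|<R$, and hence $\|x-c\|\le R+r$.

\emph{Size.} By (ii), storing $\Lambda$ takes $O(k\log\Delta)$ bits. There are at most $k(2h+L)$ tests. As $D=\tO(d^2)$, we have $L=\tO(d^{1/t})$. Finally, $T=\tO(d^{2/3})$ by Lemma \ref{lem:general}, and $T=\tO(1)$ for unconditional norms by Lemma \ref{lem:uncond}. If the encoder gets stuck or exceeds the size bound, it outputs an arbitrary short sketch.
\end{proof}

\section{Distributed Clustering with Outliers}\label{sec:distr}

We now build a full protocol around the sketch.

\begin{theorem}[Distributed clustering]\label{thm:distr}
For every norm on $\R^d$ and every positive integer $t\le\log(2d)$, there is a protocol that, with high probability, computes a $k$-median clustering of any $V\subseteq U$ with exactly $z$ outliers and cost $O(t)\cdot\OPT$. It uses $\tO(skd^{2/3+1/t}+(k+z)d)$ bits, or $\tO(skd^{1/t}+(k+z)d)$ bits if the norm is unconditional.
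\end{theorem}

The plan is to give the coordinator an approximate location for every point. It first collects a set $C$ of $\tO(k)$ candidate centers, together with the $\tO(k+z)$ parts of the input that $C$ may serve badly. The servers then use sketches of $C$ to name a nearby candidate for everything else. The sketch cannot detect badly served points, so for that purpose we use a coarse distance test. Let $B=\log_2|U|=\tO(d)$.

\begin{lemma}\label{lem:coarse}
For $r>0$ and an integer $\rho\ge1$, a server holding $x\in U$ can send $O(B/\rho+\log(2\rho/\eta))$ bits such that for each fixed $c\in U$, with probability $1-\eta$, the coordinator accepts $c$ if $\|x-c\|\le r$ and rejects $c$ if $\|x-c\|\ge4\rho r$.
\end{lemma}

\begin{proof}
Let $U(x,a)$ be the set of grid points within distance $a$ of $x$. Some $j\in\{0,2,\dots,2\rho-2\}$ has $|U(x,(j+2)r)|\le2^{B/\rho}|U(x,jr)|$, because these $\rho$ ratios have product at most $2^B$. The parties share an infinite sequence of uniform grid points. The server sends $j$ and a random hash, of length $O(B/\rho+\log(2/\eta))$, of the first term that lies in $U(x,jr)$. The coordinator accepts if the hash matches one of the first $\lceil2^{B/\rho}\ln(2/\eta)\rceil$ terms that lie in $U(c,(j+1)r)$.

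If $\|x-c\|\le r$, then $U(x,jr)\subseteq U(c,(j+1)r)\subseteq U(x,(j+2)r)$, so the server's term is among these with probability $1-\eta$. If $\|x-c\|\ge4\rho r$, the two balls are disjoint, and only a hash collision causes acceptance.
\end{proof}

Let $\ell$ be a large multiple of $\log(nd\Delta)$, let $M=k\ell+2z$, and let $\Gamma=365t$. All tests and sketches below use fresh randomness and have error $1/\poly(nd\Delta)$.

\begin{Frame}{Locating the Points}\label{alg:distr}
\begin{enumerate}
\item For each $q\in\{0,1,2,4,\dots\}$ with $q\le2z$, every server finds the best clustering of all its points with at most $k+q$ of them as centers. It reports the cost, rounded up to a power of two if nonzero. The coordinator picks a value $q_j$ for each server $j$, with $\sum_jq_j\le2z$, to minimize the total reported cost $E_0$. We call the resulting local centers \emph{items}. The servers send the number $w(x)$ of points attached to each item $x$.

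\item Let $C$ consist of one item. For $\Phi=2n\Delta^2,n\Delta^2,\dots$, down to the first value below $1/4$, run the following round. As soon as a round is aborted, go to step 3.
\begin{enumerate}
\item For each item $x$, draw a shared uniform $\xi_x\in(0,1]$ and put $r_x=\xi_x\Phi/(Mw(x))$.
\item For $\rho=2^{\lceil\log_2B\rceil},\dots,2,1$, apply Lemma \ref{lem:coarse} with radius $r_x/(4\rho)$ to each item $x$ not yet dropped in this round. Drop $x$ if some $c\in C$ is accepted. Abort if more than $8\rho M$ items survive.
\item The survivors are sent in full. Those with $\dist(x,C)\ge r_x$ are \emph{selected}. Abort if more than $2M$ are selected. Otherwise add each to $C$ with probability $k\ell/M$.
\end{enumerate}

\item For each power of two $r\in[1/(8\Gamma),4\Delta^2]$, the coordinator sends every server the sketch of $C$ at radius $r$. For each item $x$, its server returns the decoded indices, which name centers $c_r(x)$.

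\item If $x$ was selected in the last completed round, put $\hat x=x$. Otherwise put $\hat x=c_r(x)$ for the least $r$ such that $\|c_r(x)-c_{r'}(x)\|\le2\Gamma r'$ for all $r'\ge r$.
\end{enumerate}
\texttt{Output} (at the coordinator): the location $\hat v=\hat x$ for every point $v$ attached to item $x$.
\end{Frame}

\begin{lemma}\label{lem:locate}
With high probability, Algorithm \ref{alg:distr} meets the communication bounds of Theorem \ref{thm:distr}, and the coordinator knows a number $E$ with
\[
\sum_{v\in V}\|v-\hat v\|\le E\le O(t)\cdot\OPT .
\]
\end{lemma}

\begin{proof}
We assume that all tests and sketches answer correctly. Fix an optimal solution, with centers $C^*$.

\emph{Step 1.} One feasible choice of $q_j$ is the number of optimal outliers on server $j$, rounded up to a power of two if nonzero. The server can make these outliers centers, and replace each center of $C^*$ by its nearest local point, which at most doubles the cost. Hence $E_0\le4\OPT$. There are at most $sk+2z$ items. Call an item \emph{clean} if no optimal outlier is attached to it. At most $z$ items are not clean, and by the triangle inequality
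\begin{equation}\label{eq:clean}
\sum_{x\text{ clean}}w(x)\dist(x,C^*)\le E_0+\OPT\le5\OPT .
\end{equation}

\emph{Step 2.} At the start of a round, let $p(x)=\min\{1,Mw(x)\dist(x,C)/\Phi\}$. A dropped item has $\dist(x,C)<r_x$. So, unless the round is aborted, the selected items are exactly those with $\dist(x,C)\ge r_x$. These events are independent and have probabilities $p(x)$. An item that survives level $\rho$ has $\dist(x,C)>r_x/(4\rho)$, and these events are independent with probabilities at most $4\rho\,p(x)$. By Chernoff bounds, with high probability a round is completed if $\sum_xp(x)\le M$, and is aborted if $\sum_xp(x)>4M$.

In the first round $\sum_xp(x)\le M$. We claim that if this holds in a round with $\Phi\ge80\OPT$, then with high probability it holds in the next round. Group the clean items by their nearest center in $C^*$, and sort each group by distance to that center. In each group, consider the shortest prefix with $\sum p(x)\ge M/(8k)$. Some item of this prefix joins $C$, except with probability $e^{-\ell/8}$. Then the last item of the prefix, and every later item, is within $2\dist(x,C^*)$ of the new set $C$. The other clean items, including those in groups with no such prefix, have $\sum p(x)\le M/8$ in total. Halving $\Phi$ at most doubles $p(x)$. By \eqref{eq:clean}, the sum in the next round is at most
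\[
2\cdot\frac M8+\frac{2M}\Phi\cdot10\OPT+z\le M .
\]
This proves the claim.

Let $\Phi$ now be the value in the last completed round. By the claim, $\Phi<80\OPT$ or $\Phi<1/4$. In that round $\sum_xp(x)\le4M$, and every unselected item has $p(x)<1$. Therefore
\[
\sum_{x\text{ unselected}}w(x)\dist(x,C)\le4\Phi .
\]
If $\Phi<1/4$, this sum is zero, because nonzero distances are at least $1$. Put $E_1=0$ in that case and $E_1=4\Phi$ otherwise. Then $E_1$ bounds the sum, and $E_1\le320\OPT$.

\emph{Steps 3 and 4.} Fix an unselected item $x$, and let $r^*$ be the least radius used that is at least $\dist(x,C)$. By Theorem \ref{thm:sketch}, $\|x-c_r(x)\|\le\Gamma r$ for every $r\ge r^*$. So $r^*$ satisfies the condition in step 4, the chosen radius is at most $r^*$, and
\[
\|x-\hat x\|\le\|x-c_{r^*}(x)\|+2\Gamma r^*\le3\Gamma r^* .
\]
If $\dist(x,C)=0$, then $3\Gamma r^*<1$ and so $\hat x=x$. Otherwise $r^*\le2\dist(x,C)$. We may thus take $E=E_0+6\Gamma E_1$.

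\emph{Communication.} Step 1 takes $\tO(sk+z)$ bits, as does the first level of each round. A later level $\rho$ involves $O(\rho M)$ items at $\tO(B/\rho)$ bits each, and $O(M)$ items are sent in full. So step 2 takes $\tO(sk+(k+z)d)$ bits. With high probability each round adds $O(k\ell)$ items to $C$, so $|C|=\tO(k)$. The cost of step 3 now follows from Theorem \ref{thm:sketch}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:distr}]
Run Algorithm \ref{alg:distr}, stopping it if it exceeds its communication bound. The coordinator computes an optimal solution with $z$ outliers for the points $\hat v$. Let $\widehat\OPT$ be its cost. Replacing every $v$ by $\hat v$ changes the cost of any fixed solution by at most $E$. Hence the cost of this solution on $V$ is at most $\widehat\OPT+E$, and
\begin{equation}\label{eq:estimate}
\OPT\le\widehat\OPT+E\le\OPT+2E=O(t)\cdot\OPT .
\end{equation}
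All points attached to one item have the same location $\hat x$. So the coordinator only has to send, for each item, one label and the number of its points to discard. This takes $\tO(sk+z)$ bits.
\end{proof}

\section{Distributed Clustering under Approximation Stability}\label{sec:stable}

A constant-factor approximation need not be close to the optimal partition. On stable instances, a different last step makes it so. We assume that the parties know $\alpha$ and $\epsilon$.

\begin{theorem}[Stable instances]\label{thm:stable}
Let $z=0$. With the communication of Theorem \ref{thm:distr}, a protocol can compute, with high probability, a clustering that is $O(t^2(1+1/\alpha)\epsilon)$-close to the optimal one on every $(1+\alpha,\epsilon)$-approximation stable $k$-median instance $V\subseteq U$.
\end{theorem}

The coordinator runs the greedy procedure of Balcan, Blum and Gupta on the approximate locations. We use the following two results, which are also used in \cite[Section 4]{ABBWW}.

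\begin{fact}[\cite{BBG}]\label{fact:bbg}
(a) In a $(1+\alpha,\epsilon)$-approximation stable instance, for all but at most $6\epsilon n$ points, the second-nearest optimal center is farther than the nearest by at least $\mu=\alpha\OPT/(2\epsilon n)$.

(b) Let the vertices of a graph be partitioned into cliques $G_1,\dots,G_k$ and a set $G_0$. Suppose that vertices of different cliques are not adjacent and have no common neighbor. Form $k$ clusters by repeatedly removing a largest closed neighborhood in the remaining graph. Then, after renaming the clusters, all but $3|G_0|$ of the clique vertices lie in the cluster of their own clique.
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Run Algorithm \ref{alg:distr}. By \eqref{eq:estimate}, the coordinator knows $\OPT$ up to a factor of $O(t)$. If $\OPT=0$, the solution of Theorem \ref{thm:distr} has cost zero and is $\epsilon$-close to optimal. Otherwise the coordinator can choose $r$ with $\mu/O(t)\le r\le\mu/10$.

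Call a point $v$ with optimal center $c(v)$ \emph{good} if it satisfies the conclusion of Fact \ref{fact:bbg}(a) and $\|\hat v-c(v)\|\le r$. By Markov's inequality, the number of other points is at most
\[
6\epsilon n+(\OPT+E)/r=O(t^2(1+1/\alpha)\epsilon n).
\]
Join $u$ and $v$ by an edge if $\|\hat u-\hat v\|\le2r$. The good points of each optimal cluster form a clique. If $u$ and $v$ are good points of different clusters, then $\|c(u)-c(v)\|\ge\mu$, so $\|\hat u-\hat v\|\ge\mu-2r>4r$. They are therefore not adjacent and have no common neighbor.

The coordinator knows this graph and applies Fact \ref{fact:bbg}(b), giving label $1$ to any leftover points. At most four times as many points are mislabeled as are not good. Points attached to the same item have the same closed neighborhood and get the same label, so the result can be delivered with $\tO(sk)$ bits.
\end{proof}

\section{Communication Complexity Lower Bounds}\label{sec:lower}

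Fix constants $\alpha>0$ and $c\ge1$. In this section, hidden constants may depend on them. The \emph{stable labeling problem} is the following. The instance has no outliers and is promised to be $(1+\alpha,\epsilon)$-approximation stable, with every optimal cluster of size at least $(6+30/\alpha)\epsilon n+2$. These are the hypotheses of \cite[Theorem A.1]{ABBWW}. With probability $2/3$, the protocol must compute a clustering that is $c\epsilon$-close to optimal or has cost at most $c\cdot\OPT$. A lower bound for this problem applies to each of the two goals separately.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a constant $A_0$ such that for all $s\ge2$ and even $k\ge2$, there are $n=\poly(sk)$ and $\epsilon>0$ for which the following hold, for any number of rounds.
\begin{itemize}
\item[(a)] For every integer $B\ge A_0\log k$, there is a metric space with at most $2^B$ points in which stable labeling requires $\Omega(skB)$ bits.
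\item[(b)] For every $d\ge\log^{A_0}(sk)$, there is a norm on $\R^d$ in which stable labeling, with $\Delta=\poly(skd)$, requires $sk\sqrt d/\polylog(skd)$ bits.
\end{itemize}
\end{theorem}

Both parts use the same reduction. There are $m=k/2$ pairs of centers. For each pair, a server holds a point near one of the two centers and must find out which.

Put $\rho=500c(1+\alpha)$. A \emph{gadget} is a distribution on triples $(\omega,b,x)$, where $\omega$ determines two centers $c_+$ and $c_-$, the sign $b$ is uniform and independent of $\omega$, and $x$ determines a point. Draw $\omega_1,\dots,\omega_m$ independently. Let $N=(s-1)m$ and $W=\lceil(6+30/\alpha)N\rceil+2$. Server $1$ holds $W$ copies of each of the $k$ centers. For each other server and each $i$, we independently draw $(b,x)$ conditioned on $\omega_i$ and give $x$ to that server. Thus $n=kW+N$, and we set $\epsilon=N/(100cn)$.

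Call the instance \emph{regular} at scale $\nu>0$ if the $k$ centers are pairwise at distance at least $\rho\nu$ and each of the $N$ other points is within $\nu$ of its center $c_b$.

\begin{lemma}\label{lem:reduction}
Suppose that the instance is regular with probability $0.99$, and that stable labeling has a protocol with $T$ bits. Give Alice $x_1,\dots,x_m$ and Bob $\omega_1,\dots,\omega_m$, from $m$ independent gadgets. Then they have a randomized protocol of length $O(T+m\log k)$ whose transcript $\Pi$ includes guesses $\hat b_i$ with
\[
\frac1m\sum_i\Pr[\hat b_i=b_i]\ge0.65,
\]
and whose entropy given the shared randomness is $H(\Pi)=O(T/s+m\log k)$.
\end{lemma}

\begin{proof}
Consider a regular instance, and call the partition by the $k$ centers the planted clustering. We have $\OPT\le N\nu$. Take any solution of cost at most $\beta\OPT$, where $\beta\le c(1+\alpha)$. At most $4\beta N/\rho<W$ points are at distance $\rho\nu/4$ or more from their assigned center. So each planted center has a center of the solution within $\rho\nu/4$, and this matches the two sets of centers. Every point within $\rho\nu/4$ of its assigned center is then labeled as in the planted clustering, since $\nu+\rho\nu/2<\rho\nu$. Thus the solution differs from the planted clustering on at most $4\beta N/\rho$ points. Moreover, assigning every point to its nearest center gives exactly the planted clustering, so this clustering is the optimal one.

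Taking $\beta=1+\alpha$ shows that the instance is $(1+\alpha,\epsilon)$-approximation stable. The cluster sizes are large enough because $\epsilon n\le N$. Taking $\beta=c$, and noting that $c\epsilon n=N/100$, shows that a valid output mislabels at most $N/100$ points.

Alice and Bob use shared randomness to pick a uniform $j\in\{2,\dots,s\}$. Alice plays server $j$. Bob plays all other parties, and samples their inputs privately from the $\omega_i$. The expected communication is $O(T/s+1)$. Alice then sends her $m$ labels. Bob gives each center the most frequent label among its $W$ copies, compares these labels with Alice's, and announces his guesses. If the output is valid, all the most frequent labels are correct, since $N/100<W/2$. So the average success probability is at least $0.99\cdot\frac23\cdot0.99>0.65$.
\end{proof}

\subsection{General metrics}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
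Take a regular expander of constant degree with between $2^{B-1}$ and $2^B$ vertices, whose walk matrix $P$ has all nontrivial eigenvalues in $[-\frac12,\frac12]$. Use its shortest-path metric. In the gadget, $\omega=(c_+,c_-)$ is a pair of independent uniform vertices, and $x$ is the end of a random walk of $\nu$ steps from $c_b$. Choose $\nu=\Theta(B)$, with $\nu\ge4$, so that balls of radius $\rho\nu$ have at most $2^{B/2}$ vertices. For large $A_0$, the instance is regular with probability $0.99$.

For functions $f(x)$ and $f'(\omega)$ of unit $L_2$ norm under the uniform measures,
\[
\E[f(x)f'(\omega)\mid b]=\E\big[(P^\nu f)(c_b)\,f'(\omega)\big]
\]
has absolute value at most $1$, and is within $2^{-\nu}$ of $\E f\cdot\E f'$. So the bilinear forms $\E[ff']$ and $\E[bff']$ have operator norms at most $1$ and $2^{-\nu}$.

Fix the shared randomness in Lemma \ref{lem:reduction}. Given the inputs, the probability of a transcript $\pi$ is a function of Alice's input times a function of Bob's, both with values in $[0,1]$. Operator norms multiply under tensor products. Hence, for $I\subseteq[m]$ and $b_I=\prod_{i\in I}b_i$,
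\[
|\E[b_I\mid\pi]|\le\min\Big\{1,\frac{2^{-\nu|I|}}{\Pr[\pi]}\Big\}\le\Big(\frac{2^{-\nu|I|}}{\Pr[\pi]}\Big)^{4/\nu}=16^{-|I|}\Pr[\pi]^{-4/\nu}.
\]
Expanding the product gives
\[
\E\Big[\prod_i(1+b_i\hat b_i/4)\ \Big|\ \pi\Big]\le\Pr[\pi]^{-4/\nu}(1+1/64)^m .
\]
Take logarithms, apply Jensen's inequality, and average over $\pi$ and the shared randomness. We get
\[
m\big(0.65\log_2\tfrac54+0.35\log_2\tfrac34\big)\le\tfrac4\nu H(\Pi)+m\log_2\tfrac{65}{64}.
\]
Thus $H(\Pi)\ge m\nu/100=\Omega(kB)$. For large $A_0$, Lemma \ref{lem:reduction} gives $T=\Omega(skB)$.
\end{proof}

\subsection{Normed spaces}

Here the two centers differ along a secret direction $y$, taken from a set of size about $2^q$. Bob can name $y$ with about $q$ bits, or the players can compare about $d/q$ coordinates. We show that for $q\approx\sqrt d$ they cannot do much better. In this subsection, information is measured in nats.

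Let $q\ge4$ be even. Let $Y\subseteq\{\pm1\}^d$ be a set of size at most $(2d)^{2q}$ whose uniform distribution is unbiased and $2q$-wise independent. The standard construction by polynomials over a field of characteristic two gives such a set. Define
\[
\|v\|=\max_{y\in Y}|\ip yv| ,
\]
with the standard inner product. Then $\|v\|_\infty\le|v|\le\|v\|\le d\|v\|_\infty$, and $\|y\|=d$ for $y\in Y$. Draw independently a uniform $y\in Y$, a uniform sign $b$, and Gaussian vectors $u\sim N(0,\sigma^2I)$ and $g,g'\sim N(0,I)$. The gadget is
\begin{equation}\label{eq:gadget}
\omega=(u+g',\,y),\qquad c_\pm=u+g'\pm\theta y,\qquad x=u+g+b\theta y .
\end{equation}
We first bound what a short protocol can do on one gadget.

\begin{lemma}\label{lem:single}
Suppose $\theta^2d\le q\sigma^2$. For any deterministic two-party protocol on $(x,\omega)$ with at most $2^q$ transcripts, the distributions of the transcript given $b=1$ and given $b=-1$ are at total variation distance $O(\theta\sqrt q)$.
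\end{lemma}

\begin{proof}
For $|\lambda|\le\theta$, let $P_\lambda$ be the distribution of the transcript $\pi$ when $x=u+g+\lambda y$. Differentiating the Gaussian density gives $\frac{d}{d\lambda}P_\lambda(\pi)=\E[\ip yg\mathbf 1_\pi]$. Fix $\lambda$, and put $v=u+\lambda y$ and $Z=\E[\ip yg\mid v,\pi]$. Then
\[
\sum_\pi\Big|\frac{d}{d\lambda}P_\lambda(\pi)\Big|\le\E|Z| .
\]
After integrating over $\lambda$, it suffices to prove that $\E Z^2=O(q)$.

Alice's input is $v+g$, and $g$ is independent of $(v,\omega)$. A transcript is a rectangle, so $g$ and $y$ are independent given $(v,\pi)$. Under this conditioning, let $g$ have mean $\bar g$ and covariance $I+A$, and let $y$ have mean $\bar y$ and second moment matrix $S\succeq\bar y\bar y^{\top}$. Then $Z=\ip{\bar y}{\bar g}$ and $\tr S=d$, so
\[
\E[\ip yg^2\mid v,\pi]=\tr\big((I+A+\bar g\bar g^{\top})S\big)\ge d+\tr(AS)+Z^2 .
\]
The left side has expectation $d$. Hence $\E Z^2\le-\E\tr(AS)$.

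Split the spectral decomposition as $A=A_1+A_2$, where $A_2$ collects the eigenvalues larger than $1$. Then $A_2\succeq0$, and $A_1$ has operator norm at most $1$. Also $\E\tr A=-\E|\bar g|^2$, because $\E|g|^2=d$. Therefore
\begin{equation}\label{eq:Z}
\E Z^2\le-\E\tr(A_1S)\le\E|\bar g|^2+\E\tr A_2+\E\,|\tr(A_1(S-I))| .
\end{equation}

Let $\mathcal D$ be the relative entropy of the conditional law of $g$ with respect to $N(0,I)$. Then $\E\mathcal D=I(g;\pi\mid v)\le q$. Gaussians maximize entropy for a given covariance, so
\[
2\mathcal D\ge|\bar g|^2+\sum_j\big(a_j-\ln(1+a_j)\big),
\]
where the $a_j$ are the eigenvalues of $A$. Now $a-\ln(1+a)$ is at least $a^2/4$ for $-1<a\le1$, and at least $a/4$ for $a>1$. So $|\bar g|^2$, $\tr A_2$ and $\|A_1\|_F^2$ all have expectation $O(q)$.

For the last term of \eqref{eq:Z}, let $f$ be the conditional density of $y$ with respect to the uniform measure on $Y$, and take $L_p$ norms under that measure. The Hanson--Wright inequality \cite{RV} gives, for independent uniform signs,
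\[
\|y^{\top}A_1y-\tr A_1\|_{L_q}=O(\sqrt q\,\|A_1\|_F+q).
\]
This holds on $Y$ too, since the $q$-th power is a polynomial of degree $2q$. As $\|f\|_{L_1}=1$, interpolation gives $\|f\|_{L_{q/(q-1)}}\le\|f\|_{L_2}^{2/q}$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
|\tr(A_1(S-I))|\le\|f\|_{L_2}^{2/q}\cdot O(\sqrt q\,\|A_1\|_F+q).
\end{equation}
Write $p$ for densities and $p_0$ for the density of $N(0,\sigma^2I)$. Then $f(y)\le p(v\mid y)/p(v,\pi)$. Summing over transcripts and applying Cauchy--Schwarz,
\[
\E\|f\|_{L_2}\le2^q\int\big(\E_y\,p(v\mid y)^2\big)^{1/2}dv\le2^q\Big(\E_y\int\frac{p(v\mid y)^2}{p_0(v)}\,dv\Big)^{1/2}=2^qe^{\lambda^2d/(2\sigma^2)}\le e^{2q}.
\]
By Jensen's inequality, $\E\|f\|_{L_2}^{4/q}\le e^8$. By Cauchy--Schwarz again, \eqref{eq:holder} has expectation $O(q)$. So all three terms in \eqref{eq:Z} are $O(q)$.
\end{proof}

To pass from one gadget to $m$ gadgets we use two known results.

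\begin{fact}[compression to external information \cite{BBCR}]\label{fact:compress}
Consider a randomized two-party protocol of length at most $\ell$, and any distribution on a finite set of input pairs. Let $I_0$ be the mutual information between the pair of inputs and the transcript, given the shared randomness. There is a protocol of length $(I_0+1)\polylog(\ell)$ after which each player holds a transcript whose joint distribution with the inputs is within total variation distance $0.05$ of the original.
\end{fact}

\begin{fact}[Gaussian strong data processing \cite{EC,AGKN}]\label{fact:sdpi}
Let the coordinate pairs of $(u,o)$ be independent, identically distributed and jointly Gaussian, with squared correlation $\beta$. If $u\to o\to\Pi$ is a Markov chain, then $I(u;\Pi)\le\beta I(o;\Pi)$.
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Suppose stable labeling has a protocol with $T\le skd$ bits. Let $L=\polylog(skd)$ be the factor in Fact \ref{fact:compress} for the protocol of Lemma \ref{lem:reduction}. Set
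\[
\nu=C_1\sqrt{dq\log d},\qquad\theta=\rho\nu/d,\qquad\sigma^2=4L\theta^2d/q ,
\]
for a large constant $C_1$. Then $1\le\sigma^2\le\polylog(skd)$. Choose an even $q=\Theta(\sqrt{d/\log d})$ so small that the distance in Lemma \ref{lem:single} is at most $0.1$. For large $A_0$, we have $q\ge\max\{4L,\log(sk)\}$.

In \eqref{eq:gadget}, $\|c_+-c_-\|=2\rho\nu$ and $x-c_b=g-g'$. A union bound over $Y$ and over the $N$ points shows that all these noise vectors have norm at most $\nu/2$ with probability $0.995$. With probability $0.995$, all points also have norm $\poly(skd)$. Translate the $i$-th gadget by $i\cdot\poly(skd)$ in the first coordinate, so that different gadgets are far apart. Round all coordinates to multiples of $1/d$, which moves each point by at most $1/2$ in norm, and truncate any that are out of range. After scaling by $d$, the instance lies in a grid with $\Delta=\poly(skd)$ and is regular with probability $0.99$. So Lemma \ref{lem:reduction} applies. From now on we condition on its shared randomness.

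Let $v_i=u_i+b_i\theta y_i$ and $J_i=I(x_i,\omega_i,b_i;\Pi\mid v_1,\dots,v_m)$. The gadgets are independent given the $v_i$, so $\sum_iJ_i\le H(\Pi)$.

We build a protocol for one gadget. The players use shared randomness to choose a uniform $i$ and all $v_j$ with $j\ne i$. They place their inputs in position $i$. Given $v_j$, the inputs $x_j$ and $\omega_j$ are independent, so the players can sample them privately. They run the protocol for $m$ gadgets and guess $\hat b_i$, which is correct with probability at least $0.65$.

We bound the information that this protocol reveals. Condition on $i$ and the $v_j$ with $j\ne i$, and drop the index $i$. By the chain rule and the capacity of the Gaussian channel,
\begin{align*}
I(x,\omega;\Pi)&\le J+I(v;\Pi)\le J+I(y,b;\Pi)+I(u;\Pi\mid y,b),\\
I(y,b;\Pi)&\le I(y,b;v)+J\le\frac{\theta^2d}{2\sigma^2}+J=\frac q{8L}+J .
\end{align*}
Given $(y,b)$, the inputs are equivalent to the pair consisting of $o=u+(g+g')/2$ and $g-g'$, and the latter is independent of $(u,o)$. So Fact \ref{fact:sdpi} applies with $\beta=\sigma^2/(\sigma^2+\frac12)$, and
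\[
J\ge I(o;\Pi\mid u,y,b)=I(o;\Pi\mid y,b)-I(u;\Pi\mid y,b)\ge\frac{I(u;\Pi\mid y,b)}{2\sigma^2}.
\]
Averaging over $i$, the protocol for one gadget reveals
\[
I_0\le\frac q{8L}+(2\sigma^2+2)\frac{H(\Pi)}m .
\]

Suppose $H(\Pi)\le mq/(16L\sigma^2)$. Then $I_0\le3q/(8L)$. Apply Fact \ref{fact:compress} to the rounded inputs, and let Bob announce the guess. The new protocol has length at most $(I_0+1)L+1\le q$. Given the inputs, $b$ is independent of both the old and the new transcript, so the guess is correct with probability at least $0.6$. The same holds for some fixed choice of all the randomness. But Lemma \ref{lem:single} bounds this probability by $0.55$, a contradiction.

Hence $H(\Pi)>mq/(16L\sigma^2)=k\sqrt d/\polylog(skd)$. For large $A_0$, this dominates the term $O(m\log k)$ in Lemma \ref{lem:reduction}, and so $T\ge sk\sqrt d/\polylog(skd)$.
\end{proof}

\begin{thebibliography}{99}\small

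\bibitem{AD} S.~Aaronson and A.~Drucker. A full characterization of quantum advice. \emph{STOC}, 2010.

\bibitem{AGKN} V.~Anantharam, A.~Gohari, S.~Kamath, and C.~Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

\bibitem{ABF} A.~Andoni, J.~B{\l}asiok, and A.~Filtser. Communication complexity of inner product in symmetric normed spaces. \emph{ITCS}, 2023.

\bibitem{AKO} A.~Andoni, R.~Krauthgamer, and K.~Onak. Streaming algorithms via precision sampling. \emph{FOCS}, 2011.

\bibitem{AKR} A.~Andoni, R.~Krauthgamer, and I.~Razenshteyn. Sketching and embedding are equivalent for norms. \emph{STOC}, 2015.

\bibitem{ANNRW} A.~Andoni, A.~Naor, A.~Nikolov, I.~Razenshteyn, and E.~Waingarten. Data-dependent hashing via nonlinear spectral gaps. \emph{STOC}, 2018.

\bibitem{ABBWW} P.~Awasthi, A.~Bakshi, M.-F.~Balcan, C.~White, and D.~P.~Woodruff. Robust communication-optimal distributed clustering algorithms. \emph{ICALP}, 2019. arXiv:1703.00830.

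\bibitem{BMVKV} B.~Bahmani, B.~Moseley, A.~Vattani, R.~Kumar, and S.~Vassilvitskii. Scalable $k$-means++. \emph{PVLDB}, 2012.

\bibitem{BBG} M.-F.~Balcan, A.~Blum, and A.~Gupta. Clustering under approximation stability. \emph{J. ACM}, 2013.

\bibitem{BJKS} Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 2004.

\bibitem{BBCR} B.~Barak, M.~Braverman, X.~Chen, and A.~Rao. How to compress interactive communication. \emph{SIAM J. Comput.}, 2013.

\bibitem{CW} M.~Charikar and E.~Waingarten. Polylogarithmic sketches for clustering. arXiv:2204.12358, 2022.

\bibitem{CSWZ} J.~Chen, H.~Sun, D.~P.~Woodruff, and Q.~Zhang. Communication-optimal distributed clustering. \emph{NIPS}, 2016.

\bibitem{CWWZ} V.~Cohen-Addad, L.~Wang, D.~P.~Woodruff, and S.~Zhou. Distributed algorithms for Euclidean clustering. arXiv:2603.08615, 2026.

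\bibitem{EC} E.~Erkip and T.~M.~Cover. The efficiency of investment information. \emph{IEEE Trans. Inf. Theory}, 1998.

\bibitem{GLZ} S.~Guha, Y.~Li, and Q.~Zhang. Distributed partial clustering. \emph{SPAA}, 2017.

\bibitem{HLPS} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019.

\bibitem{HNSVW} M.~G.~Herold, D.~Nanongkai, J.~Spoerhase, N.~Varma, and Z.~Wu. Sublinear data structures for nearest neighbor in ultra high dimensions. arXiv:2503.03079, 2025.

\bibitem{Indyk} P.~Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. \emph{J. Comput. Syst. Sci.}, 2001.

\bibitem{IW} P.~Indyk and T.~Wagner. Approximate nearest neighbors in limited space. \emph{COLT}, 2018.

\bibitem{Lepski} O.~V.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 1991.

\bibitem{LM} G.~Lugosi and S.~Mendelson. Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields}, 2019.

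\bibitem{MN} M.~Mendel and A.~Naor. Ramsey partitions and proximity data structures. \emph{J. Eur. Math. Soc.}, 2007.

\bibitem{PVZ} J.~M.~Phillips, E.~Verbin, and Q.~Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. \emph{SODA}, 2012.

\bibitem{Pisier} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 2013.

\bibitem{Shaltiel} R.~Shaltiel. Towards proving strong direct product theorems. \emph{Comput. Complexity}, 2003.

\bibitem{ZLHZ} S.~Zilles, S.~Lange, R.~Holte, and M.~Zinkevich. Models of cooperative teaching and learning. \emph{J. Mach. Learn. Res.}, 2011.

\end{thebibliography}

\end{document}
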